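\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}

\begin{document}
\title{Evolutionarily Stable Block Sizes for Any Number of Mining Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A mining pool that enlarges its block earns more fees, but is more likely to lose the race while the block propagates. Chen, Cheng, Xu and Cao modelled this trade-off, with linear fees and delays, as an evolutionary game in which each pool either follows the default size or optimizes below it. They found the locally stable states (ESSs) for two pools, excluding the profile in which only the weaker pool follows. We treat any number of pools with arbitrary computing powers. For every set of followers, the other pools have a unique pure equilibrium, given by a scalar recursion. In the ordered game, which extends their two-pool dynamics by requiring the followers to be the strongest pools, we determine all ESSs for all parameters. Barring payoff ties, an ESS exists, and if it is unique it attracts every interior trajectory. Suppose further that a full block propagates within a tenth of the block interval and that the lower bound of zero on block sizes does not bind. Then, barring ties, the ordered game has a unique ESS, and this state remains an ESS when any set of pools may follow. Uniqueness can fail if either assumption is dropped.

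\keywords{Blockchain \and Block size \and Mining pool \and Evolutionary game \and Global stability}
\end{abstract}

\section{Introduction}

In a proof-of-work system such as Bitcoin \cite{SN08}, mining pools race to append the next block. The winner receives a subsidy and the fees of the transactions in its block. A larger block carries more fees, but it reaches the network later and is more likely to be orphaned. The best size for one pool therefore depends on the sizes and computing powers of all the others.

Several authors have studied this decision. Rizun \cite{PR15} derived a supply curve for block space from the cost of orphaning. Houy \cite{HN16} formulated the mining game and solved it for two miners. Jiang and Wu \cite{JW19} studied the game with the reward function used here and observed that weaker miners prefer smaller blocks. Fabi \cite{F24} obtained a unique, symmetric equilibrium capacity in a related model. On the evolutionary side, Liu et al.\ \cite{LWNZW18} analyzed how miners select pools. The closest work is by Chen, Cheng, Xu and Cao \cite{CCXC21}, where each pool chooses whether to follow the default size $\bar B$. They formulate this game for $n$ pools and solve it for two. Their main result \cite[Theorem 2]{CCXC21} identifies the locally stable state of the replicator dynamics, with payoff zero assigned to the profile in which only the weaker pool follows. We know of no solution of their game for $n\ge3$.

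In this work we extend that theorem to every $n$ and strengthen local stability to global attraction. We call the general game of \cite{CCXC21} the \emph{full game}. The \emph{ordered game} extends their two-pool convention: a profile pays zero unless the followers are the strongest pools. A \emph{tie} occurs when the marginal pool of such a profile is exactly indifferent.
\begin{itemize}
\item For all parameters and every set of followers, the remaining pools have a unique pure equilibrium. Replicator dynamics over block sizes converges to it from every initial state of full support (Theorem \ref{thm:NE}).
\item For all parameters we find all ESSs of the ordered game. Without ties, every pool that acts alike in all ESSs converges to that action from every interior state (Theorem \ref{thm:ESS}). In particular, the two-pool ESS of \cite{CCXC21} is globally attracting.
\item Suppose that a full block propagates within a tenth of the block interval, that the constraints $B_i\ge0$ do not bind, and that there is no tie. Then the ordered game has a single ESS, and it is also an ESS of the full game (Theorem \ref{thm:main}).
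\end{itemize}

Some of our tools are standard. Bounding play by monotone best replies comes from Milgrom and Roberts \cite{MR90}. Its use for selection on a continuum follows Heifetz, Shannon and Spiegel \cite{HSS07} and Louge \cite{L10}. The link between stability and strict equilibrium is classical \cite{RW95}, and locating a stable group at a change of sign is an idea from cartel theory \cite{AJGW83}. The main new steps are the convergence argument in Theorem \ref{thm:ESS} and the comparison of unequal pools in Fact \ref{fact}.

Section 2 describes the model. Section 3 sets up the evolutionary game and solves it. Section 4 gives examples and concludes. The longer proofs are in the appendix.

\section{System Model and Expected Rewards}

We use the model of \cite{CCXC21,JW19}. The pools $N=\{1,\dots,n\}$, $n\ge2$, have computing powers $0<h_1\le\dots\le h_n$ with sum $1$. Pool $i$ chooses a size $B_i\in[0,\bar B]$. Its block is ready after a delay $\rho B_i$ plus an independent exponential time of rate $h_i/T$. The first pool to be ready receives $R+\alpha B_i$. The constants $R,\alpha,\rho,T,\bar B$ are positive.

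We measure time in units of $T$ and replace $B_i$ by the \emph{position}
\[
y_i=\frac{\rho}{T}\Big(B_i+\frac R\alpha\Big)\in[a,b],\qquad
a=\frac{\rho R}{\alpha T},\quad b=a+\epsilon,\quad \epsilon=\frac{\rho\bar B}{T}.
\]
Thus $y_i$ is the delay of pool $i$ plus a common constant, which does not affect the winner. For a profile $\mathbf y$, put
\[
H(t)=\sum_{j:\,y_j\le t}h_j,\qquad S(t)=e^{-\int_0^tH},\qquad W(t)=\int_t^\infty S .
\]
Pool $i$ wins with probability $h_iW(y_i)$. Up to the factor $\alpha T/\rho$, its expected reward is
\begin{equation}\label{eq:u}
u_i(\mathbf y)=h_iy_iW(y_i).
\end{equation}
Let $r=S/W$, $m=1/r$ and $\phi(t)=r(t)-1/t$. Since $m(t)=\int_t^\infty e^{-\int_t^vH}dv$, we have
\begin{equation}\label{eq:r}
H\le r\le1,\qquad r(b)=1,\qquad m'=Hm-1,\qquad r'=r(r-H),
\end{equation}
with derivatives taken away from the jumps of $H$. Hence $\phi$ is continuous and strictly increasing, and in every profile
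\[
\phi(b)=\bar h:=1-1/b .
\]

\begin{lemma}\label{lem:BR}
We have $\partial\log u_i/\partial y_i=h_i-\phi(y_i)$. This quantity is continuous in $\mathbf y$, strictly decreasing in $y_i$, and nondecreasing in each $y_j$, $j\ne i$. So pool $i$ has a unique best reply, which is continuous and nondecreasing in the other positions. It always equals $b$ if $h_i\ge\bar h$, and never equals $b$ if $h_i<\bar h$.
\end{lemma}

The proof is in Appendix A.

\section{Evolutionary Game Model for Block Size Selection}

\subsection{Analysis Scheme}

Write $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$, and let $[p]$ be the set of pools with $h_i<\bar h$. For the other pools $\bar B$ is strictly dominant, so they always follow, as in \cite[Theorem 1]{CCXC21}. We assume $p\ge1$.

Let $A$ be the set of pools that do not follow. The followers stay at $b$, and the members of $A$ optimize simultaneously. Their positions come from the following recursion, in which $\psi_\theta(z)=z/(1+\theta z)$.

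Set $z_i=b$ for $i\notin A\cap[p]$. Start from $(t,c,M)=(b,1,\sum_{i\in A\cap[p]}h_i)$ and visit the members of $A\cap[p]$ in decreasing order. At pool $i$, let $z_i\in(0,t]$ be the root of
\begin{equation}\label{eq:rec}
1-M\psi_{h_i}(z)=(1-Mc)\,e^{-M(t-z)},
\end{equation}
and replace $(t,c,M)$ by $(z_i,\psi_{h_i}(z_i),M-h_i)$.

\begin{theorem}\label{thm:NE}
Fix $A\subseteq N$ and hold the other pools at $b$.
\begin{enumerate}
\item Each equation (\ref{eq:rec}) has exactly one root in $(0,t]$. The pools in $A$ have exactly one pure Nash equilibrium, namely $y_i^A=\max\{a,z_i\}$. It is strict, and $y_i^A$ is nondecreasing in $i\in A$.
\item Let each $i\in A$ start from a distribution $\mu_i^0$ with support $[a,b]$ and evolve by the replicator dynamics
\[
\mu_i^\tau(dy)\ \propto\ \exp\Big(\int_0^\tau u_i(y,\mu_{-i}^\sigma)\,d\sigma\Big)\mu_i^0(dy).
\]
Then $\mu_i^\tau$ converges weakly to the point mass at $y_i^A$.
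\end{enumerate}
\end{theorem}

Appendix B contains the proof. Taking $A=N$ solves the game in which every pool chooses its size freely.

Now let $\pi_i(A)=u_i(\mathbf y^A)>0$. In the \emph{full game}, each pool in $[p]$ decides whether to follow, and pool $i$ receives $\pi_i(A)$ when $A\subseteq[p]$ is the set of non-followers. This is the scheme of \cite[Section 3.1]{CCXC21}. Following can pay because it induces the other pools to enlarge their blocks. The \emph{ordered game} has the same payoffs when $A$ is one of $[0],\dots,[p]$, and pays zero otherwise.

Let $x_i$ be the probability that pool $i$ does not follow. Let $E_i^1$ and $E_i^2$ be its expected payoffs from not following and from following. In either game the replicator dynamics is
\begin{equation}\label{eq:rep}
\dot x_i=x_i(1-x_i)(E_i^1-E_i^2),\qquad i\in[p].
\end{equation}
An \emph{ESS} is a rest point at which all eigenvalues of the Jacobian have negative real part. For $n=p=2$, the ordered game gives exactly the system of \cite[Section 3.2]{CCXC21}, and this definition is the determinant and trace test used there. We denote a vertex of $[0,1]^p$ by its set of non-followers.

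\subsection{The Case of $n$ Mining Pools}

For $k\in[p]$, let
\[
\delta_k=\pi_k([k-1])-\pi_k([k]).
\]
This is the gain of pool $k$ from following when exactly the pools above it follow. Put $\delta_{p+1}=+\infty$. A \emph{tie} means that some $\delta_k$ is zero. Lemma \ref{lem:BR} gives $\delta_1<0$. With $H_k=h_1+\dots+h_k$, $\mathbf y=\mathbf y^{[k]}$ and $\hat{\mathbf y}=\mathbf y^{[k-1]}$, formula (\ref{eq:u}) becomes
\[
\frac{\delta_k}{h_k}=b\,e^{-\sum_{j<k}h_j(b-\hat y_j)}
-y_k\,\frac{1-(1-H_k)e^{-H_k(b-y_k)}}{H_k}\,e^{-\sum_{j<k}h_j(y_k-y_j)} .
\]
All the $\delta_k$ are therefore obtained from $p(p+1)/2$ scalar equations.

\begin{theorem}\label{thm:ESS}
Consider the ordered game with arbitrary parameters.
\begin{enumerate}
\item The ESSs are exactly the vertices $[k]$, $1\le k\le p$, with $\delta_k<0<\delta_{k+1}$.
\item Suppose there is no tie. Then an ESS exists. Let $[k_-]$ be the smallest and $[k_+]$ the largest. From every initial state in $(0,1)^p$, we have $x_k\to1$ for $k\le k_-$ and $x_k\to0$ for $k>k_+$. In particular, a unique ESS attracts every interior trajectory.
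\end{enumerate}
\end{theorem}

\begin{proof}
(1) Take a rest point of (\ref{eq:rep}) in either game, and let $I=\{i:0<x_i<1\}$. A row of the Jacobian with $i\notin I$ vanishes off the diagonal, and a row with $i\in I$ vanishes on the diagonal. So the eigenvalues of the $I\times I$ block are eigenvalues of the Jacobian, and their sum is zero. An ESS must therefore be a vertex. At a vertex the Jacobian is diagonal, and its entries are the gains from unilateral deviation. Thus, in both games, the ESSs are the strict pure equilibria.

In the ordered game, a vertex that pays zero is not strict. At $[k]$, a deviation by a pool other than $k$ or $k+1$ lowers its payoff to zero. The two remaining deviations give the stated inequalities, and $\delta_1<0$ rules out $[0]$.

(2) Since $\delta_1<0<\delta_{p+1}$, an ESS exists. Moreover $\delta_k<0$ for $k\le k_-$, and $\delta_k>0$ for $k>k_+$. Let $P_l=\prod_{j\le l}x_j\prod_{l<j\le p}(1-x_j)$ and $\omega_k=(1-x_k)/x_k$, so that $P_{k-1}=\omega_kP_k$. Then
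\begin{align}
\frac{d}{d\tau}\log x_k
&=\omega_k\sum_{l\ge k}P_l\pi_k([l])-\sum_{l<k}P_l\pi_k([l])\label{eq:log1}\\
&=\omega_k\Big(-\delta_kP_k+\sum_{l>k}P_l\pi_k([l])\Big)-\sum_{l\le k-2}P_l\pi_k([l]).\label{eq:log2}
\end{align}
The function $\sum_lP_l$ is not integrable over $[0,\infty)$. Otherwise (\ref{eq:log1}) would keep every $x_k$, and hence $P_p$, bounded away from zero, a contradiction.

We show by induction on $k\le k_-$ that $P_{k-1}$ is integrable and $x_k\to1$. By the induction hypothesis, the last sum in (\ref{eq:log2}) is integrable; for $k=1$ it is empty. The first term is nonnegative and $\log x_k\le0$, so that term is integrable too. Hence $\omega_k$ has a finite limit, and $\omega_k\sum_{l\ge k}P_l$ is integrable. In particular $P_{k-1}$ is integrable. It follows that $\sum_{l\ge k}P_l$ is not integrable, so the limit of $\omega_k$ is zero.

For $k>k_+$, apply the same argument, downwards from $k=p$, to
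\[
\frac{d}{d\tau}\log(1-x_k)=\frac1{\omega_k}\Big(\delta_kP_{k-1}+\sum_{l\le k-2}P_l\pi_k([l])\Big)-\sum_{l>k}P_l\pi_k([l]).
\]
It shows that $P_k$ is integrable and $x_k\to0$.\qed
\end{proof}

\noindent{\bf Remark 1:} For $n=p=2$, the case distinction in \cite[Theorem 2]{CCXC21} evaluates the sign of $\delta_2$. When $\delta_2\ne0$ there is only one ESS, and Theorem \ref{thm:ESS} shows that it attracts the whole open square. No bound on the delay is needed.

\medskip
With three or more pools two new questions arise. The sequence $\delta_k$ might change sign several times. Also, an ESS might depend on the zero payoffs of the ordered game, which deter all but two deviations. We settle both questions under the following assumptions.
\begin{description}
\item[(A1)] $\rho\bar B\le T/10$.
\item[(A2)] The recursion for $A=[p]$ gives $z_1\ge a$.
\end{description}
For $T=600$ seconds, (A1) allows a full block one minute to propagate. Assumption (A2) says that the constraints $B_i\ge0$ do not bind. For two pools it is the condition $\widehat B_1^*\ge0$ of \cite{CCXC21}. Every root satisfies $1/z_i=r(z_i)-h_i<1$, so (A2) holds for all computing powers if $\alpha\ge\rho R/T$.

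\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and suppose there is no tie. Let $k^*$ be the number of negative $\delta_k$.
\begin{enumerate}
\item The state $[k^*]$, in which exactly the $n-k^*$ strongest pools follow, is the only ESS of the ordered game. It attracts every interior trajectory of that game.
\item The state $[k^*]$ is also an ESS of the full game.
\end{enumerate}
With the other parameters fixed, only finitely many values of $\bar B$ satisfying (A1) and (A2) produce a tie.
\end{theorem}

\begin{proof}
For $j\in A$ let $\Delta_j(A)=\log\big(\pi_j(A\setminus\{j\})/\pi_j(A)\big)$. Then $\Delta_k([k])$ has the sign of $\delta_k$. We use the following comparisons, proved in Appendix C.

\begin{fact}\label{fact}
Assume (A1) and (A2), and let $1\le k\le p$.
\begin{enumerate}
\item[(i)] If $k<p$ and $\Delta_k([k])\ge0$, then $\Delta_{k+1}([k+1])>0$.
\item[(ii)] If $k<p$ and $\Delta_{k+1}([k+1])>0$, then $\Delta_j([k]\cup\{j\})>0$ for $k<j\le p$.
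\item[(iii)] If $\Delta_k([k])<0$, then $\Delta_j([k])<0$ for $j\le k$.
\end{enumerate}
\end{fact}

By (i), $\delta_k$ is negative for $k\le k^*$ and positive afterwards. Theorem \ref{thm:ESS} now gives part 1. Consider $[k^*]$ in the full game. By (ii), every follower loses by deviating, and by (iii) so does every non-follower. So $[k^*]$ is a strict equilibrium, and hence an ESS. The claim about ties is proved in Appendix D.\qed
\end{proof}

The threshold can often be located without solving any equation.

\begin{corollary}\label{cor}
Assume (A1) and (A2). For $k\in[p]$, with $H_0=0$, let
\[
\Gamma_k=\frac{2h_kH_{k-1}}{(\bar h-h_k)(1-H_{k-1}+b^{-2})}.
\]
Then $\delta_k>0$ if $\Gamma_k>e^{6\epsilon}$, and $\delta_k<0$ if $\Gamma_k<e^{-3\epsilon}$.
\end{corollary}

This is also proved in Appendix D.

\section{Numerical Examples and Conclusions}

\subsection{Numerical Examples}

\paragraph{Unequal pools.}
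Take $T=600$ s, $R=6.25$ BTC, $\bar B=2\times10^6$ bytes, $\rho=3\times10^{-5}$ s/byte and $\alpha=3.125\times10^{-7}$ BTC/byte. Then $a=1$, $b=1.1$ and $\bar h=1/11$, so (A1) and (A2) hold. Let ten pools have $1\%$ of the computing power each and five have $2\%$ each. Let six more have $4\%$, $5\%$, $8\%$, $8\%$, $25\%$ and $30\%$. Then $p=19$, $\Gamma_{17}\approx0.37<e^{-0.3}$ and $\Gamma_{18}\approx2.77>e^{0.6}$. By Fact \ref{fact}(i) there is no tie, and $k^*=17$. The two $8\%$ pools follow because of the effect on their rivals, although $\bar B$ is never their best reply to fixed sizes.

\paragraph{Equal pools.}
Take $h_i=1/n$ and $a=1$, and choose $\bar B$ without ties so that $\bar h=(2+o(1))/n$. Then $\Gamma_k=2H_{k-1}/(2-H_{k-1})+o(1)$, so $k^*=(2/3+o(1))n$. By symmetry, the full game has at least $\binom n{k^*}$ ESSs. Uniqueness therefore does not extend to the full game.

\paragraph{Dropping (A1).}
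Take three equal pools, $a=1$, and $b$ large. For $A=[2]$, equation (\ref{eq:rec}) gives $z_1=z_2<3$. Hence $\pi_2([2])<3/2$, and $\pi_3([2])\le\frac b3e^{-2(b-3)/3}$ is below $\pi_3([3])=1/2$. For $A=[1]$ it gives $b-z_1=3\log(\frac23(1+z_1/3))$, which tends to infinity with $b$. So $\pi_2([1])=3b/(2(z_1+3))>3/2$. Thus $\delta_2>0>\delta_3$, and both $[1]$ and $[3]$ are ESSs of the ordered game.

\paragraph{Dropping (A2).}
Take three equal pools and $b$ slightly above $3/2$. Let $a\in(3/2,b)$ be the common root of the recursion for $A=[2]$. The equilibria for $[3]$ and $[2]$ are $(a,a,a)$ and $(a,a,b)$, so $\delta_3<0$ by strictness. No root for $[2]$ or $[1]$ is below $a$, so the last paragraph of Appendix D gives $\delta_2>0$. Again $[1]$ and $[3]$ are ESSs of the ordered game.

\subsection{Conclusion}

We have determined the ESSs of the ordered block size game for any number of pools. Without ties, a unique ESS attracts every interior trajectory. Under (A1) and (A2), and again without ties, the ESS is unique and remains stable when the order restriction is removed. We have not optimized the constant $1/10$, although some bound on the delay is necessary. We leave open the global dynamics of the full game, and whether it has a pure equilibrium when (A1) or (A2) fails.

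\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{lem:BR}}

As a function of its own position, pool $i$ has
\[
W(y_i)=\int_{y_i}^\infty e^{-h_i(t-y_i)}\prod_{j\ne i}e^{-h_j(t-y_j)^+}dt .
\]
The derivative is $h_iW(y_i)-S(y_i)$, which gives the formula and its continuity. The value $r(y_i)$ depends only on $H$ to the right of $y_i$. It is therefore unchanged if $r$ is computed with pool $i$ placed at $a$. The function $\phi$ of that profile is strictly increasing and does not depend on $y_i$, which gives strict monotonicity in $y_i$. Raising $y_j$ lowers $H$, and so lowers $r$. Finally, the logarithmic derivative at $y_i=b$ is $h_i-\bar h$.\qed

\subsection*{B. Proof of Theorem \ref{thm:NE}}

(1) When pool $i$ is visited, $0<Mc\le1$ and $c\le\psi_{h_i}(t)$. This holds initially because $h_i<\bar h$, and each step preserves it. The left side of (\ref{eq:rec}) minus the right side is then strictly decreasing, positive at $0$, and nonpositive at $t$. So the root exists and is unique.

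On an interval where $H=M$, (\ref{eq:r}) shows that $1-Mm(y)$ is a multiple of $e^{My}$. By induction, the profile $\mathbf z$ satisfies $m(z_i)=\psi_{h_i}(z_i)$, that is, $\phi(z_i)=h_i$, for $i\in A\cap[p]$. Replacing $z_i$ by $\max\{a,z_i\}$ changes neither $H$ nor $\phi$ on $[a,b]$. By Lemma \ref{lem:BR}, $\mathbf y^A$ is a strict equilibrium.

Conversely, take any pure equilibrium. Pools outside $[p]$ are at $b$. Each $i\in A\cap[p]$ has $y_i<b$ and $\phi(y_i)\ge h_i$, with equality if $y_i>a$. All pools face the same $\phi$, so these positions are nondecreasing in $i$. Proceed downwards. If the preceding pool is at $a$, then $y_i=a\ge z_i$. Otherwise $1-Mm(y_i)=(1-Mc)e^{-M(t-y_i)}$, and the condition on $\phi(y_i)$ says that $y_i\ge z_i$, with equality if $y_i>a$. In both cases $y_i=y_i^A$.

(2) Let $\mathrm{BR}$ be the best reply map of the pools in $A$. Let $v_i$ be the least number in $[a,b]$ such that $\mu_i^\tau((v_i+\eta,b])\to0$ for all $\eta>0$. Suppose that $\mathrm{BR}_i(\mathbf v)<c_1<c_2<c_3<v_i$. By Lemma \ref{lem:BR}, $\partial u_i/\partial y_i$ is negative on the compact set $\{y_i\ge c_1,\ \mathbf y_{-i}\le\mathbf v_{-i}\}$. By continuity, there is $\gamma>0$ such that $\partial_yu_i(y,\mu_{-i}^\tau)\le-\gamma$ on $[c_1,b]$ for all large $\tau$. Then $\mu_i^\tau([c_3,b])/\mu_i^\tau([c_1,c_2])\to0$, contrary to the choice of $v_i$.

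Hence $\mathbf v\le\mathrm{BR}(\mathbf v)$. The iterates of $\mathrm{BR}$ from $\mathbf v$ increase to an equilibrium, so $v_i\le y_i^A$. The same argument from below completes the proof.\qed

\subsection*{C. Proof of Fact \ref{fact}}

We write the benefit of following as a gain from the rivals' responses minus a direct loss. We then deform one configuration of pools into another and track the sign of the difference.

\subsubsection*{Step 1. Populations.}
A \emph{population} $Q$ is a finite list of members with masses $w_j>0$ and types $\theta_j\in(0,\bar h)$, of total mass at most $1$. Run the recursion in decreasing order of type, using types in $\psi$ and masses in $M$. Place the remaining mass at $b$ and ignore the bound $a$. As in Appendix B, the positions satisfy $\phi(z_j)=\theta_j$. A set of pools is a population with $w_j=\theta_j=h_j$.

Let $K_Q(\theta)$ be the mass of types at most $\theta$. By (\ref{eq:r}), the \emph{curve} $t_Q=\phi^{-1}$ on $(0,\bar h]$ solves
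\begin{equation}\label{eq:ode}
t'(\theta)=1/g(t,\theta,K_Q(\theta)),\qquad t(\bar h)=b,
\end{equation}
where
\[
g(t,\theta,M)=r(r-M)+s^2,\qquad s=1/t,\quad r=\theta+s .
\]
Put $q=g/r=r-M+s^2/r$ and $f=1/g$. All curves lie in the region $0<s<r\le1$, $0\le M\le r$. In that region $g$ and $q$ decrease in $M$, and
\begin{gather}
s^2/r\le q\le2r,\qquad 0<-\partial_t\log q\le2,\qquad 0<-\partial_t\log g\le3,\label{eq:P1}\\
-2\le f_{tt}/f_t\le3.\label{eq:P2}
\end{gather}
For (\ref{eq:P1}), use $\partial_t=-s^2\partial_s$, $\partial_sq=1+2s/r-s^2/r^2\in[1,2]$ and $g=rq$. For (\ref{eq:P2}), we have $g_s=2r-M+2s$ and
\[
f_{tt}/f_t=-2s+2s^2(g_s/g-2/g_s).
\]
The lower bound follows from $g_s^2\ge2g$. The inequalities $s^2g_s\le(r+2s)g$ and $g_s\le2+2s$ give the upper bound $2+2s/(1+s)\le3$.

Along a curve, viewed as functions of the position $y$, both $g=\phi'$ and $q$ jump only downwards. Between jumps, (\ref{eq:r}) gives
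\begin{equation}\label{eq:P3}
-2\le\frac{d}{dy}\log g\le2,\qquad -3\le\frac{d}{dy}\log q\le1 .
\end{equation}

Curves can be compared:
\begin{equation}\label{eq:comp}
K_Q\le K_{\tilde Q}\quad\Longrightarrow\quad t_Q\ge t_{\tilde Q}.
\end{equation}
Indeed, wherever $t_Q-t_{\tilde Q}$ is negative, its derivative is negative by (\ref{eq:P1}), so it could not vanish at $\bar h$. By (A2) and (\ref{eq:comp}), $t_A\ge a$ on $[h_1,\bar h]$ for every $A\subseteq[p]$. The curves therefore give the true equilibria.

Let $D(Q)=\sum_jw_j(b-z_j)$. Since $W(b)=e^{-D(Q)}$ and $(\log(yW(y)))'=-\phi(y)$,
\begin{equation}\label{eq:pay}
\log(yW(y))=\log b-D(Q)+\int_y^b\phi .
\end{equation}

\subsubsection*{Step 2. Gain and loss.}
Let $Q$ have total mass $K>0$ and types at most $h$, where $h<\bar h$ and $K+h\le1$. Add a member whose mass and type are both $h$. Let $t_0$ be the curve with this member and $t_1=t_Q$ the curve without it. Subscripts $0$ and $1$ on $g,q,r,\phi$ refer to these curves. Put
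\[
z=t_0(h),\qquad \hat z=t_1(h),\qquad \ell=b-z,\qquad \xi=\hat z-z .
\]
By (\ref{eq:pay}), following changes the logarithm of the added member's payoff by $\Delta(h,Q)=G-L$, where
\[
G=\sum_{j\in Q}w_j\big(t_1(\theta_j)-t_0(\theta_j)\big),\qquad
L=\int_z^b(\phi_0-h)=\int_z^b(b-y)\phi_0'(y)\,dy .
\]
In particular $\Delta_j([k]\cup\{j\})=\Delta(h_j,[k])$ for $1\le k<j\le p$.

\emph{Above type $h$} the mass is constant. For a constant $M\in[0,1]$, let $m^M=1/r^M$ solve (\ref{eq:r}) on $(0,b]$ with $H=M$, and put
\[
J^M(y)=\int_y^be^{-\int_y^vr^M}dv=r^M(y)\int_y^be^{-M(v-y)}m^M(v)\,dv .
\]
The linear equation for $m$ gives
\begin{equation}\label{eq:mdiff}
m^M(y)-m^{\tilde M}(y)=(\tilde M-M)\int_y^be^{-M(v-y)}m^{\tilde M}(v)\,dv .
\end{equation}
Omitting superscripts, we obtain
\begin{equation}\label{eq:J}
\partial_Mr=rJ,\qquad \partial_yJ=rJ-1,\qquad \int_y^b\partial_Mr=b-y-J(y).
\end{equation}
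Let $Z(h,M)$ solve $r^M(Z)-1/Z=h$. Then $z=Z(h,K+h)$, $\hat z=Z(h,K)$, and
\begin{equation}\label{eq:Z}
\partial_hZ=1/g,\qquad \partial_MZ=-\zeta,\qquad \zeta:=J/q .
\end{equation}

From now on, $r,s,g,q,J$ are evaluated at $z$ with $M=K+h$, unless stated otherwise. Note that $K\le s$, because $K+h\le r=h+s$. Since $1-W(y)/W(z)\le r(y-z)$ for $y\ge z$,
\begin{equation}\label{eq:lJ}
0\le\ell-J\le r\ell^2/2 .
\end{equation}
We also have
\begin{equation}\label{eq:xi}
\xi\ge hJ/(q+h).
\end{equation}
To see this, note that $m^K-\psi_h$ vanishes at $\hat z$ and, by (\ref{eq:mdiff}), is at least $hJ/r$ at $z$. On $[z,\hat z]$ we have $m^K\ge\psi_h(\hat z)\ge1/r$ and $\psi_h'\le s^2/r^2$. So $m^K-\psi_h$ decreases at rate at most $1-K/r+s^2/r^2=(q+h)/r$, which proves (\ref{eq:xi}).

If $\ell\le1/4$, then (\ref{eq:P3}) gives $1-2v\le\phi_0'(z+v)/g\le1+3v$ for $0<v<\ell$. Together with (\ref{eq:lJ}) this yields
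\begin{equation}\label{eq:L}
\frac56\cdot\frac{g\ell^2}2\le L\le(1+\ell)\frac{g\ell^2}2,\qquad J\ge\frac78\ell .
\end{equation}

\emph{Below type $h$} the two curves solve the same equation. For $y\in[z,\hat z]$, let $t(\theta;y)$ be its solution with $t(h;y)=y$. It lies between $t_0$ and $t_1$. Put
\[
\nu(\theta)=\partial_yt(\theta;y)=e^{-\int_\theta^hf_t},\qquad \beta(y)=\sum_{j\in Q}w_j\nu(\theta_j).
\]
Since $0<f_t\le3f$, we have $e^{-3b}\le\nu\le1$. Also
\[
\partial_y\log\nu(\theta)=-\int_\theta^hf_{tt}\,\nu=-\int_\theta^h\frac{f_{tt}}{f_t}\,d\nu,
\]
which lies in $[-3,2]$ by (\ref{eq:P2}). Therefore
\begin{equation}\label{eq:beta}
G=\int_z^{\hat z}\beta,\qquad Ke^{-3b}\le\beta\le K,\qquad -3\le\beta'/\beta\le2 .
\end{equation}
If $\ell\le1/4$, then $\xi\le1/4$, and so
\begin{equation}\label{eq:G}
G\ge\beta(z)\frac{1-e^{-3\xi}}3\ge\frac7{10}\beta(z)\xi\ge\frac7{10}\cdot\frac{\beta(z)hJ}{q+h}.
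\end{equation}

\subsubsection*{Step 3. Strengthening the added member.}
\emph{Increase $h$ with $Q$ fixed. If $\ell\le1/4$, then $\ell$ decreases, and $\Delta$ has positive derivative wherever it vanishes.}

By (\ref{eq:Z}), $dz/dh=(1-rJ)/g>0$. By (\ref{eq:J}), $dL/dh=-\ell+(\ell-J)=-J$. The curve $t_1$ does not move. The solution of the lower equation through $(h,z)$ has slope $1/(g+hr)$ there. Hence
\[
\frac{dG}{dh}=-\beta(z)\Big(\frac{1-rJ}g-\frac1{g+hr}\Big)
\ge-\beta(z)(1-rJ)\Big(\frac1g-\frac1{g+hr}\Big).
\]
The last bracket equals $h/(g(q+h))$. When $G=L$, (\ref{eq:L}) and (\ref{eq:G}) therefore give
\[
\frac{d\Delta}{dh}\ge J-\frac57\cdot\frac{(1+\ell)(1-rJ)\ell^2}{J}.
\]
Since $m'\ge-1$, we have $(1+\ell)r\ge1$. So $(1+\ell)(1-rJ)\le1+\ell-J\le33/32$. The subtracted term is at most $\frac57\cdot\frac{33}{32}\cdot\frac{64}{49}J=\frac{330}{343}J$, which proves the claim.

\subsubsection*{Step 4. Adding a rival.}
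\emph{Add mass of type $h$ to $Q$, with $h$ fixed. If $\ell\le1/4$, then $\Delta$ has positive derivative wherever it vanishes.}

Each $y\in[z,\hat z]$ equals $Z(h,M)$ for exactly one $M\in[K,K+h]$. Write $r_y,q_y,J_y,\zeta_y$ for the values there. The new mass raises $\beta$ at unit rate. By (\ref{eq:J}), (\ref{eq:Z}) and (\ref{eq:beta}),
\begin{equation}\label{eq:dK}
\frac{d\Delta}{dK}=\xi+\beta(z)\zeta_z-\beta(\hat z)\zeta_{\hat z}-(\ell-J).
\end{equation}
Since $dy/dM=-\zeta_y$,
\[
-\frac{d\zeta_y}{dy}=\frac{d\log\zeta_y}{dM}
=\partial_M\log J^M(y)+\frac{1-r_yJ_y}{q_y}+\frac1{q_y}+\zeta_y\,\partial_t\log q(y,h,M).
\]
The definition of $J^M$ and (\ref{eq:J}) give $\partial_M\log J^M(y)\ge-(b-y-J_y)\ge-1/32$. Using (\ref{eq:P1}), $J_y\le1/4$ and $q_y\le2$, we get
\[
-\frac{d\zeta_y}{dy}\ge\frac{2-3J_y}{q_y}-\frac1{32}\ge\frac{19}{16q_y}.
\]
Also $\beta'\zeta_y\le\beta/(2q_y)$ by (\ref{eq:beta}), and $q_y\le q+h$ by monotonicity. Thus $-(\beta\zeta_y)'\ge2\beta/(3(q+h))$. Now (\ref{eq:dK}) and (\ref{eq:lJ}) give
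\begin{equation}\label{eq:dK2}
\frac{d\Delta}{dK}\ge\xi+\frac{2G}{3(q+h)}-\frac{r\ell^2}2 .
\end{equation}

If $h\ge q/6$, then $\xi\ge J/7\ge\ell/8\ge\ell^2/2$, so the right side is positive. If $h<q/6$, then $h<r/3$, so $q\ge s^2/r\ge Ks/r>2K/3$. Hence $\xi\ge G/K\ge2G/(3q)$. When $G=L$, the first two terms on the right of (\ref{eq:dK2}) sum to at least
\[
\Big(\frac23+\frac47\Big)\frac Lq\ge\frac{26}{21}\cdot\frac56\cdot\frac{r\ell^2}2>\frac{r\ell^2}2 .
\]
This proves the claim.

\subsubsection*{Step 5. Proof of (i) and (ii).}
Along either deformation, as long as $\ell\le1/4$, a nonnegative $\Delta$ is positive at all later points. For (ii), take $Q=[k]$ and raise $h$ from $h_{k+1}$ to $h_j$. Initially $\ell\le\epsilon\le1/10$, so Step 3 applies throughout.

For (i), we have $k\ge2$ because $\delta_1<0$. So $n\ge3$ and $h_1\le1/3$. On the curve of $[p]$ we have $g\le(1-h_1)+(1-h_1)^2$ for $\theta\ge h_1$. By (A1) and (A2),
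\[
\bar h\le h_1+\tfrac1{10}\big((1-h_1)+(1-h_1)^2\big)\le\tfrac49,
\]
and so $b\le9/5$.

Start from $Q=[k-1]$ and $h=h_k$, and add mass $h_k$ as in Step 4. This ends at $Q=[k]$, and $K+h\le1$ holds because $h_k\le h_{k+1}$. Since $\ell$ increases along the way, it suffices to bound it at the end. There $b-\hat z\le1/10$. On $(h,\bar h)$ we have $g_0\ge b^{-2}$, and so $g_1\le g_0+hr_0\le(1+hb^2)g_0$. Integrating (\ref{eq:ode}) and using $h<1-1/b$ gives
\[
\ell\le(1+b^2-b)(b-\hat z)\le0.244 .
\]
Step 4 now yields $\Delta(h_k,[k])>0$, and Step 3 yields $\Delta(h_{k+1},[k])>0$.

\subsubsection*{Step 6. Proof of (iii).}
We may assume $k\ge2$. Take $Q=[k-1]$ and $h=h_k$, and put $d=\epsilon-\ell$. By (A2), $z-t_0(h_1)\le d$.

We first record estimates that hold for either sign of $\Delta$. Let $\chi=t_1-t_0$, so that $\chi(h)=\xi\le1/10$. On $(h_1,h)$ we have $\chi'=1/g_1-1/g_0$ and $1\le g_0/g_1\le e^{3\chi}$. Since $e^{3v}-1\le3.5v$ on $[0,1/10]$,
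\begin{equation}\label{eq:chi}
0\le\chi'\le3\xi/g_1,\qquad \chi'\le3.5\,\chi\,t_0' .
\end{equation}
The second inequality gives $\chi\ge\xi e^{-3.5d}$ on $[h_1,h]$. By (\ref{eq:P3}), $\phi_0'$ varies by a factor of at most $e^{2\ell}$ on $(z,b)$. By (\ref{eq:lJ}), $J\ge\ell e^{-0.6\ell}$. These three facts give
\begin{equation}\label{eq:est}
e^{-3.5d}\le\frac G{K\xi}\le1,\qquad
e^{-2\ell}\le\frac{2L}{\ell(\bar h-h)}\le e^{2\ell},\qquad
\xi\ge\frac{h\ell e^{-0.6\ell}}{q+h}.
\end{equation}

Now suppose $G<L$. Fix $j<k$ and put $w=h_j$. If $w=h$, the claim follows by symmetry, so let $w<h$. By (\ref{eq:pay}),
\begin{equation}\label{eq:swap}
\Delta_k([k])-\Delta_j([k])=D([k]\setminus\{j\})-D(Q)+\int_{t_0(w)}^z\phi_0 .
\end{equation}
It suffices to show that this is positive.

Let $t_2$ be the curve of the population obtained from $Q$ by raising the type of $j$ to $h$, keeping its mass. Put $\eta=t_2-t_1$. Then $\eta\ge0$ by (\ref{eq:comp}), and $\eta=0$ on $[h,\bar h]$. On $(w,h)$ we have $g_2\le g_1+wr_1$, so $-\eta'\le w/(g_1q_1)$. Below $w$ we have $g_2\le g_1$, so $\eta'\ge0$. Hence
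\[
\max\eta\le\int_w^h\frac{w}{g_1q_1}\,d\theta .
\]
By (\ref{eq:comp}), the curve of $[k]\setminus\{j\}$ lies below $t_2$. With $\hat\ell=b-\hat z$, it follows that
\[
D([k]\setminus\{j\})-D(Q)\ge(h-w)\hat\ell-w(\hat z-t_1(w))-(K-w)\max\eta .
\]
The integral in (\ref{eq:swap}) is at least $w(z-t_0(w))$. Using (\ref{eq:chi}) to bound $\chi(h)-\chi(w)$, we obtain
\begin{equation}\label{eq:final}
\Delta_k([k])-\Delta_j([k])\ge\int_w^h\Big(\hat\ell g_1-3w\xi-\frac{(K-w)w}{q_1}\Big)\frac{d\theta}{g_1}.
\end{equation}

Fix $\theta\in(w,h)$. By (\ref{eq:P3}) and (\ref{eq:P1}), $q+h\le e^dq_0(\theta)\le e^{d+2\ell}q_1(\theta)$. So (\ref{eq:est}) gives $w/q_1\le(\xi/\ell)e^{d+2.6\ell}$. The same bound holds for $3\xi$, because $3\ell<1$. Using (\ref{eq:est}) again and $G<L$,
\[
3w\xi+\frac{(K-w)w}{q_1}\le\frac{K\xi}\ell e^{d+2.6\ell}
\le\frac{\bar h-h}2e^{4.5d+4.6\ell}\le\frac{\bar h-h}2e^{0.46}.
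\]
Finally, (\ref{eq:P3}) gives $\bar h-h=\int_{\hat z}^b\phi_1'\le e^{0.2}\hat\ell g_1(\theta)$. Since $e^{0.66}<2$, the integrand in (\ref{eq:final}) is positive.\qed

\subsection*{D. Proof of Corollary \ref{cor} and Finiteness of Ties}

For $k=1$ we have $\Gamma_1=0$ and $\delta_1<0$. For $k\ge2$, use the notation of Step 6 and put $C=1-K+b^{-2}$. This is the limit of $q_0+h$ at position $b$. By (\ref{eq:P3}), $e^{-\ell}C\le q_0+h\le e^{3\ell}C$ between $z$ and $b$. Since $g_1\le g_0+hr_0$ on $(h,\bar h)$,
\[
\xi=\int_h^{\bar h}\Big(\frac1{g_0}-\frac1{g_1}\Big)d\theta
\le\int_z^b\frac{h}{q_0+h}\,dy\le\frac{h\ell e^\ell}C .
\]
In the other direction, (\ref{eq:est}) gives $\xi\ge h\ell e^{-3.6\ell}/C$. The remaining bounds in (\ref{eq:est}) now yield
\[
e^{-6\epsilon}\,\Gamma_k\le G/L\le e^{3\epsilon}\,\Gamma_k,
\]
which proves the corollary.

For the claim about ties, fix the computing powers and $k\ge2$. Regard $\Delta(h_k,[k-1])$, as defined in Step 2, as a function of $b>b_k:=1/(1-h_k)$. It is real analytic, because the roots of (\ref{eq:rec}) are simple. As $b\downarrow b_k$, we have $0<\ell\le b^2(\bar h-h_k)\to0$. Then $L=O(\ell^2)$ by (\ref{eq:L}), while (\ref{eq:beta}) and (\ref{eq:G}) bound $G$ below by a positive multiple of $\ell$. So the function is positive near $b_k$, and it has finitely many zeros in any bounded interval. Under (A2) it has the sign of $\delta_k$, and (A1) gives $b\le a+1/10$. Hence only finitely many admissible values of $\bar B$ produce a tie.\qed

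\end{document}
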